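# Optimal Multiplicative Distortion of Angle-preserving Phase Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many phase measurements are needed to preserve the angles among $L$ real signals up to a fixed factor. When signals are compared by their mean absolute phase difference, the worst-case answer is $\Theta(\sqrt L)$, even if the complex measurement matrix is designed for the signals. With $M\ge C\log L$ measurements, the optimal worst-case distortion is $\Theta(1+\sqrt L/M)$. This disproves Boufounos's conjecture that this distance obeys a multiplicative guarantee of Johnson-Lindenstrauss type. For matrices in general position, no other norm of the phase differences improves the order. The Euclidean distance has worst-case distortion $\Omega(\sqrt{\log L})$ for every $M$, which is attained for $M\ge L\log L$. Finally, if all normalized angles are at least $\theta$, where $\theta\le 1/(\sqrt L\log L)$, the optimal worst-case rate of uniformly quantized phase embeddings at fixed distortion is $\Theta(\sqrt L\log(1/(\theta\sqrt L)))$ bits, whereas binary embeddings need $\Omega(1/\theta)$.

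**Keywords:** Phase embeddings, multiplicative distortion, quantized angle embeddings, lower bounds

## 1. INTRODUCTION

An embedding replaces signals by short descriptions that can be compared in their place. If only the angles between signals matter, the description need not contain magnitudes. Binary embeddings keep the signs of real projections. Phase embeddings, studied by Boufounos [1], keep the phases of complex ones.

Boufounos showed that $O(\epsilon^{-2}\log L)$ phases preserve all angles among $L$ signals with additive error $\epsilon$. Such a guarantee says little about very similar signals, yet his experiments were most accurate on exactly those. He conjectured that unquantized phase embeddings satisfy a multiplicative bound, like the Johnson-Lindenstrauss (J-L) lemma [2]. He also raised the question of how to divide a bit budget between more measurements and finer quantization.

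In this paper we find the best multiplicative guarantee for his embedding distance. In the worst case, a fixed distortion requires order $\sqrt L$ measurements, and that many suffice. The lower bound holds for every matrix, on an explicit set in $\mathbb R^3$. The upper bound holds for every set, in any dimension, using a matrix that depends on the set.

The lower bound is topological: each phase measurement must wind around some point of the sphere, and so must separate two nearby signals. The matching construction requires more work. Its main ingredient is a dimension-free maximal inequality, with no logarithmic loss, for the amount by which one Gaussian phase can stretch a finite set.

The same tools address the bit allocation question at fixed distortion. If the smallest angle is at least $L^{-1/2}$, multi-bit quantization saves at most a factor $O(\log L)$ in worst-case rate. For polynomially smaller angles, the saving is polynomial.

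Section 2 fixes notation and reviews related work. Section 3 proves the bounds for continuous and quantized embeddings. Section 4 considers other embedding distances, and Section 5 discusses what remains open.

## 2. BACKGROUND

### 2.1 Embeddings with Additive Error

A signal set $\mathcal S\subset\mathbb R^N$ is a finite set of nonzero vectors with distinct directions. The normalized angle between two signals is

$$d_\angle(\mathbf x,\mathbf x')=\frac1\pi\arccos\frac{\langle\mathbf x,\mathbf x'\rangle}{\|\mathbf x\|\|\mathbf x'\|}.$$

For $\mathbf A\in\mathbb C^{M\times N}$, write $z_m(\mathbf x)=(\mathbf A\mathbf x)_m$. We always require $z_m\neq0$ on $\mathcal S$, so that the phases are defined. The wrapped phase differences and the embedding distance of [1] are

$$\Delta_m(\mathbf x,\mathbf x')=\frac1\pi\angle\frac{z_m(\mathbf x')}{z_m(\mathbf x)}\in(-1,1],\qquad d_E(\mathbf x,\mathbf x')=\frac1M\sum_m|\Delta_m(\mathbf x,\mathbf x')|.\tag{1}$$

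A $B$-bit embedding divides the circle into $2^B$ equal half-open arcs and replaces each phase by the midpoint of its arc before taking differences. Its rate is $R=MB$, and $B=1$ gives a binary embedding.

If the entries of $\mathbf A$ are i.i.d. standard complex normal, then [1]

$$E|\Delta_m(\mathbf x,\mathbf x')|=d_\angle(\mathbf x,\mathbf x').\tag{2}$$

Indeed, $|\Delta_m|$ is the probability that a uniformly random line through the origin separates $z_m(\mathbf x)$ from $z_m(\mathbf x')$. Averaging over the row gives the probability that a random hyperplane separates the signals, which equals $d_\angle$ [3].

Additive guarantees are known for binary embeddings of sparse and general sets [4–6], with lower bounds for finite sets in [7]. They are also known for phase embeddings of sparse signals [8]. Subsequent work on phases has largely concerned reconstruction [9, 10].

### 2.2 Embeddings with Multiplicative Error

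The *distortion* of an embedding distance $d$ on $\mathcal S$ is the smallest $D$ for which some $\alpha>0$ satisfies

$$\alpha\, d_\angle(\mathbf x,\mathbf x')\le d(\mathbf x,\mathbf x')\le D\alpha\, d_\angle(\mathbf x,\mathbf x')\quad\text{for all }\mathbf x,\mathbf x'\in\mathcal S.\tag{3}$$

The *optimal distortion* $D^*(L,M)$ is the supremum, over sets of at most $L$ signals in any dimension, of the infimum over $M$-row matrices of the distortion of $d_E$.

If magnitudes are kept, the J-L lemma applied to the normalized signals gives constant distortion in $O(\log L)$ dimensions. The conjecture in [1] is stated informally. We read it as asserting that $O(\log L)$ phases likewise give $d_E$ constant distortion.

Topological lower bounds on distortion go back at least to Matoušek [11]. The closest result we know is due to Bădoiu et al. [12], who used the Borsuk-Ulam theorem to show that $L$ points on a sphere can require distortion $\Omega(\sqrt L)$ in the plane. That odd maps from a sphere to a circle must jump is also classical [13]. Section 3.1 applies this idea to phases. We know of no earlier bounds on $D^*(L,M)$ of the order established here.

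Below, logarithms are natural. Constants $c,C>0$, including those in asymptotic notation, depend only on the parameters that a statement fixes.

## 3. OPTIMAL PHASE EMBEDDINGS

### 3.1 Continuous Phase Embeddings: Lower Bound

Consider the grid on the surface of a cube,

$$\mathcal S_n=\{\mathbf x\in\mathbb Z^3:\|\mathbf x\|_\infty=n\}.$$

It has $24n^2+2$ points, $48n^2$ unit edges and $24n^2$ unit squares. Each edge has distance at least $n$ from the origin, so its endpoints satisfy

$$d_\angle\le\eta:=1/(\pi n).$$

The grid is also well separated. For distinct grid points with unit-norm versions $\mathbf u,\mathbf u'$, we have $1\le\|\mathbf x-\mathbf x'\|_\infty\le2\sqrt3\,n\|\mathbf u-\mathbf u'\|$. Hence all normalized angles are at least $1/(11n)$.

Call a map $\phi:\mathcal S_n\to\mathbb R/2\pi\mathbb Z$ *odd* if $\phi(-\mathbf x)=\phi(\mathbf x)+\pi$. Both unquantized and $B$-bit phase measurements are odd. Let $\Delta$ denote the normalized wrapped difference of such a map. We show that some edge has $|\Delta|\ge1/2$.

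We may assume that no edge has $|\Delta|=1$, so that $\Delta$ changes sign when an edge is reversed. For a square $Q$, oriented by its outward normal, let $\Gamma(Q)$ be the sum of $\Delta$ around its boundary. This *circulation* is an even integer.

List the points of the equator $\{x_3=0\}$ as $\mathbf x_0,\dots,\mathbf x_{8n}=\mathbf x_0$, along the oriented boundary of the upper half of the cube. Then $\mathbf x_{j+4n}=-\mathbf x_j$. Interior edges cancel and $\Delta(-\mathbf x,-\mathbf x')=\Delta(\mathbf x,\mathbf x')$, so

$$\sum_{Q\text{ upper}}\Gamma(Q)=2\sum_{j=0}^{4n-1}\Delta(\mathbf x_j,\mathbf x_{j+1}).\tag{4}$$

The sum on the right runs from $\mathbf x_0$ to $-\mathbf x_0$, so it is an odd integer. Therefore some square has $|\Gamma(Q)|\ge2$, and one of its four edges has $|\Delta|\ge1/2$.

Apply this to the first of $M$ measurements. The resulting edge has $d_E\ge1/(2M)$ and $d_\angle\le\eta$. An antipodal pair has $d_E=d_\angle=1$, which forces $\alpha\le1$ in (3). We have proved the following.

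**Theorem 3.1.** *Every embedding of $\mathcal S_n$ by $M$ odd maps has distortion at least $\pi n/(2M)$ under $d_E$. This includes all unquantized and $B$-bit phase embeddings. In particular, for $L\ge26$,*

$$D^*(L,M)\ge\frac{\sqrt L}{7M}.$$

The last statement uses $n=\lfloor\sqrt{(L-2)/24}\rfloor\ge\sqrt L/10$. Thus $O(\log L)$ phases incur distortion $\Omega(\sqrt L/\log L)$, and the conjecture fails for every choice of matrix. Sparsity does not help, since the signals in $\mathcal S_n$ are 3-sparse.

### 3.2 Continuous Phase Embeddings: Matching Construction

Let $\mathcal S$ contain at most $L$ signals, normalized to unit length. For a single standard complex normal row, with measurement $z$ and phase difference $\Delta$, define

$$X(\mathbf x,\mathbf x')=\frac{|\Delta(\mathbf x,\mathbf x')|}{d_\angle(\mathbf x,\mathbf x')},\qquad\Lambda=\max_{\mathbf x\ne\mathbf x'}X(\mathbf x,\mathbf x').$$

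We first bound the tail of $\Lambda$. A union bound over pairs would cost a factor $L^2$, and we need a factor $L$.

Write $\mathbf u(\mathbf x,\mathbf x')=(\mathbf x'-\mathbf x)/\|\mathbf x'-\mathbf x\|$. We have $d_\angle\ge\|\mathbf x'-\mathbf x\|/\pi$ and

$$|\Delta|\le\min\{1,\ |z(\mathbf x'-\mathbf x)|/|z(\mathbf x)|\}.$$

The second inequality holds because, when the ratio is below one, the phase difference is at most its arcsine. Given $t>0$, set $r=\pi/t$. Then

$$X(\mathbf x,\mathbf x')>t\ \Longrightarrow\ \|\mathbf x'-\mathbf x\|<r\ \text{ and }\ |z(\mathbf x)|<r\,|z(\mathbf u(\mathbf x,\mathbf x'))|.\tag{5}$$

Next, for a real unit vector $\mathbf w$, a nonempty finite set $U$ of real unit vectors, and $s>0$, we claim that

$$P\Big(|z(\mathbf w)|\le s\max_{\mathbf u\in U}|z(\mathbf u)|\Big)\le4s^2(1+\log|U|).\tag{6}$$

We may assume $s\le1/2$. Let $\mathbf u^\perp$ be the component of $\mathbf u$ orthogonal to $\mathbf w$. The variable $Z=\max_{\mathbf u\in U}|z(\mathbf u^\perp)|$ is independent of $z(\mathbf w)$. Since $|z(\mathbf u)|\le|z(\mathbf w)|+Z$, the event in (6) implies $|z(\mathbf w)|\le2sZ$. As $|z(\mathbf w)|^2$ is exponential with mean one, this has probability at most $4s^2EZ^2$. Finally,

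$$EZ^2\le\int_0^\infty\min\{1,|U|e^{-y}\}\,dy=1+\log|U|,$$

which proves (6). With $|U|=1$, (5) and (6) give $P(X>t)\le4\pi^2/t^2$ for each pair.

To treat all pairs together, we use a Vitali-type selection, as in the proof of the Hardy-Littlewood maximal inequality. Let $\nu(\mathbf x)$ count the signals within distance $r$ of $\mathbf x$, including $\mathbf x$. Repeatedly choose an unassigned signal $\mathbf w$ with the largest $\nu(\mathbf w)$, and assign to it all unassigned signals within distance $2r$. Let $n_{\mathbf w}$ be the size of this cluster.

The clusters partition $\mathcal S$, and their centers are more than $2r$ apart. Therefore

$$\sum_{\mathbf w}n_{\mathbf w}\le L,\qquad\sum_{\mathbf w}\nu(\mathbf w)\le L.\tag{7}$$

Form a set $U_{\mathbf w}$ as follows. For each $\mathbf x$ in the cluster of $\mathbf w$, include $\mathbf u(\mathbf x,\mathbf x')$ for all other signals $\mathbf x'$ within distance $r$ of $\mathbf x$. Also include $\mathbf u(\mathbf w,\mathbf x)$ if $\mathbf x\ne\mathbf w$. The selection rule gives $\nu(\mathbf x)\le\nu(\mathbf w)$, so $|U_{\mathbf w}|\le n_{\mathbf w}\nu(\mathbf w)$.

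If $X(\mathbf x,\mathbf x')>t$ for some $\mathbf x$ in this cluster, then (5) yields

$$|z(\mathbf w)|\le|z(\mathbf x)|+|z(\mathbf x-\mathbf w)|\le3r\max_{\mathbf u\in U_{\mathbf w}}|z(\mathbf u)|.$$

By (6), the probability of this event is at most

$$36r^2\big(1+\log n_{\mathbf w}+\log\nu(\mathbf w)\big)\le36r^2\big(n_{\mathbf w}+\nu(\mathbf w)\big).$$

Summing over clusters with (7) gives $72r^2L$, and hence the maximal inequality.

**Lemma 3.2.** *For every set of at most $L$ signals, every pair in it, and every $t>0$,*

$$P(X>t)\le\frac{40}{t^2},\qquad P(\Lambda>t)\le\frac{720L}{t^2}.$$

We now discard the rows that stretch too much. Let $1/L\le\epsilon\le1/2$, and put

$$\lambda=C_0\sqrt L/\epsilon,\qquad T=160/\epsilon,$$

where $C_0$ is a large absolute constant. A *screened row* is a standard complex normal row conditioned on $\Lambda\le\lambda$. The rejection probability satisfies $q\le720\epsilon^2/C_0^2$.

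Write $P'$ and $E'$ for the screened law, and fix a pair of signals. For large $C_0$, (2) and Lemma 3.2 give

$$\begin{aligned}
&P'(X>t)\le80/t^2,\qquad E'X\le\frac1{1-q}\le1+\frac\epsilon2,\\
&E'\min\{X,T\}\ge1-\frac{40}T-Tq\ge1-\frac\epsilon2.
\end{aligned}\tag{8}$$

Integrating the tail also gives $E'\min\{X,b\}^2\le1+160\log b$ for $b\ge1$.

We use two standard estimates. If $\bar Y$ is the average of $M$ independent copies of $Y\in[0,b]$, and $EY^2\le v$, then for $s>0$,

$$P(\bar Y\ge EY+s)\le\Big(\frac{ev}{sb}\Big)^{Ms/b},\qquad P(\bar Y\le EY-s)\le e^{-Ms^2/(2v)}.\tag{9}$$

The first follows from Bennett's inequality [14]. The second follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

For the upper tail, take $Y=X$, $b=\lambda$, $v=1+160\log\lambda$ and $s=\epsilon/2+16\lambda/M$. Since $\lambda\le C_0L^{3/2}$, a large enough $C_0$ ensures, for all $L\ge2$,

$$\frac{ev}{sb}\le\frac{2e(1+160\log\lambda)}{C_0\sqrt L}\le L^{-1/4}.\tag{10}$$

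As $Ms/b\ge16$, the failure probability is at most $L^{-4}$. The polynomial smallness in (10) is what lets the union bound proceed without an extra factor $\log L$ in $M$.

For the lower tail, take $Y=\min\{X,T\}$, $v=1+160\log T$ and $s=\epsilon/2$. If $M\ge C\epsilon^{-2}\log(2/\epsilon)\log L$, then, except with probability $L^{-4}$,

$$\frac1M\sum_m\min\{X_m,T\}\ge1-\epsilon.\tag{11}$$

A union bound over at most $L^2/2$ pairs completes the proof.

**Theorem 3.3.** *Let $\mathcal S\subset\mathbb R^N$ contain at most $L$ signals, let $1/L\le\epsilon\le1/2$, and let $M\ge C\epsilon^{-2}\log(2/\epsilon)\log L$. If $\mathbf A$ consists of $M$ independent screened rows, then with probability at least $1-L^{-2}$ all pairs in $\mathcal S$ satisfy*

$$(1-\epsilon)\,d_\angle\le d_E\le\Big(1+\epsilon+\frac{16C_0\sqrt L}{\epsilon M}\Big)d_\angle.$$

In particular, $M\ge C\epsilon^{-2}\sqrt L$ suffices for $(1-\epsilon)d_\angle\le d_E\le(1+2\epsilon)d_\angle$. Combining Theorems 3.1 and 3.3, with $\epsilon$ constant, gives our main result.

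**Corollary 3.4.** *For $L\ge2$ and $M\ge C\log L$,*

$$D^*(L,M)=\Theta\big(1+\sqrt L/M\big).$$

*For each fixed $D>1$, the least $M$ with $D^*(L,M)\le D$ is $\Theta(\sqrt L)$ as $L\to\infty$.*

The construction is efficient. Once the pairwise angles are known, testing a candidate row takes $O(LN+L^2)$ operations, and at least half of the candidates pass on average.

### 3.3 Quantized Phase Embeddings

Under quantization, the smallest angle also matters. Call $\mathcal S$ *$\theta$-separated* if distinct signals have $d_\angle\ge\theta$. Fix $D>1$, let $L$ be large, and assume $\theta\le L^{-1/2}$. The normalized quantization step is $h=2^{1-B}$.

For the lower bound, take $\mathcal S_n$ with $n=\lfloor\sqrt L/22\rfloor$, which is $2\theta$-separated. Add one signal at normalized angle exactly $\theta$ from a grid point. The resulting set is $\theta$-separated and has at most $L$ signals.

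Theorem 3.1 gives $D\ge\pi n/(2M)$. Moreover, the two signals at angle $\theta$ must receive different codes, so their embedding distance is at least $h/M$. Since $\alpha\le1$, we also have $D\ge h/(M\theta)$.

For the upper bound, choose $\epsilon\le1/4$ with $(1+3\epsilon)/(1-2\epsilon)\le D$. For $M\ge C\sqrt L$, Theorem 3.3 supplies a matrix with $(1-\epsilon)d_\angle\le d_E\le(1+2\epsilon)d_\angle$. Multiply its rows by independent uniformly random unit complex numbers. This leaves every $\Delta_m$ unchanged.

The absolute quantized difference is $h$ times the number of quantizer boundaries on the shorter arc between the two phases. It is therefore an unbiased rounding of $|\Delta_m|$ to an adjacent multiple of $h$. The rounding errors are independent and bounded by $h$. Their variances sum to at most $h\sum_m|\Delta_m|\le2hMd_\angle$.

By Bernstein's inequality [14], quantization changes $d_E$ by more than $\epsilon d_\angle$ with probability at most

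$$2\exp\big(-\epsilon^2M\theta/(5h)\big).$$

This is at most $2L^{-4}$ when $M\ge20h\log L/(\epsilon^2\theta)$. A union bound then gives distortion at most $D$.

It remains to optimize the rate. Put $\rho=1/(\theta\sqrt L)$ and suppose $\rho\ge\log L$. The lower bound gives

$$R\ge cB\sqrt L\,(1+2^{-B}\rho)\ge c'\sqrt L\log\rho,$$

as seen by separating the cases $2^B\ge\sqrt\rho$ and $2^B<\sqrt\rho$. The upper bound attains this order with $B=\lceil2\log_2\rho\rceil$ and $M=O(\sqrt L)$.

**Theorem 3.5.** *Fix $D>1$. Let $L$ be sufficiently large and $0<\theta\le L^{-1/2}$. There is a $\theta$-separated set of at most $L$ signals on which, for every $B\ge1$, a $B$-bit phase embedding of distortion at most $D$ requires*

$$M\ge c\big(\sqrt L+2^{-B}/\theta\big).$$

*Conversely, every $\theta$-separated set of at most $L$ signals has such an embedding whenever*

$$M\ge C\big(\sqrt L+2^{-B}\log L/\theta\big).$$

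*If $\theta\le1/(\sqrt L\log L)$, the optimal worst-case rate is*

$$R^*=\Theta\Big(\sqrt L\,\log\frac1{\theta\sqrt L}\Big).$$

For example, at $\theta=1/L$ the optimal rate is $\Theta(\sqrt L\log L)$, while binary embeddings require $\Omega(L)$ bits.

The situation differs for $L^{-1/2}\le\theta\le1/11$. There Theorem 3.1, with $n=\lfloor1/(11\theta)\rfloor$, forces $M\ge c/\theta$ for every $B$. A Gaussian binary embedding already succeeds with $O(\log L/\theta)$ bits, by the Chernoff bound. Hence finer quantization saves at most a factor $O(\log L)$ in this range.

## 4. OTHER EMBEDDING DISTANCES

### 4.1 Arbitrary Norms

One might hope to do better by weighting the phase differences, or by combining them linearly so that their errors cancel. We therefore consider $\|\boldsymbol\Delta\|_*$, where $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_M)$ and $\|\cdot\|_*$ is any norm on $\mathbb R^M$.

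A difference of exactly $\pi$ has no natural sign. We say that $\mathbf A$ is in *general position* on $\mathcal S_n$ if no measurement assigns opposite phases to two non-antipodal grid points. Gaussian and screened matrices have this property almost surely.

For such a matrix, each real-linear map $z_m:\mathbb R^3\to\mathbb C$ has rank two. Otherwise it would take only two opposite phases, and a grid path from $\mathbf x$ to $-\mathbf x$ would contain an edge on which they switch. Its kernel is thus a line. This line meets no edge, since the endpoints of that edge would have opposite phases. It therefore meets exactly two squares, $Q_m$ in the upper half and $-Q_m$.

The image of any other square is compact, convex, and avoids zero. It lies in an open half-plane through the origin, where phase differences add without wrapping. Together with (4), this shows that the circulations of the $m$th measurement satisfy

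$$\Gamma_m(Q)=0\ \text{ for }Q\ne\pm Q_m,\qquad|\Gamma_m(Q_m)|\ge2.\tag{12}$$

The points $\mathbf x_0,\dots,\mathbf x_{4n-1}$ of the equator lie in the cone generated by $\mathbf x_0$ and $\mathbf x_{4n-1}$. By general position, their images under each $z_m$ also lie in an open half-plane. Writing $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_M)$, identity (4) becomes

$$\sum_{Q\text{ upper}}\boldsymbol\Gamma(Q)=2\boldsymbol\Delta(\mathbf x_0,\mathbf x_{4n-1})+2\boldsymbol\Delta(\mathbf x_{4n-1},\mathbf x_{4n}).$$

Suppose that (3) holds for non-antipodal pairs, and scale the norm so that $\alpha=1$. By (12), the left side has at most $M$ nonzero terms, each of norm at most $4D\eta$. The right side has norm at least $2(1-\eta)-2D\eta$. Hence $1\le(2MD+D+1)\eta\le4MD\eta$.

**Theorem 4.1.** *Let $\mathbf A\in\mathbb C^{M\times3}$ be in general position on $\mathcal S_n$. For every norm on $\mathbb R^M$, possibly depending on $\mathbf A$, the distance $\|\boldsymbol\Delta\|_*$ has distortion at least $\pi n/(4M)$, even when antipodal pairs are ignored.*

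With $n$ chosen as after Theorem 3.1, this is at least $\sqrt L/(13M)$. For $M\ge C\log L$, the distance $d_E$ is therefore optimal among norms in this sense, up to a constant factor.

### 4.2 The Euclidean Distance and Other Powers

For fixed $p>0$, let

$$d_p=\Big(\frac1M\sum_m|\Delta_m|^p\Big)^{1/p},$$

and define $D_p^*(L,M)$ as before. Up to scaling and a factor $\pi/2$, $d_2$ is the Euclidean distance between the vectors of unit phasors $z_m/|z_m|$.

For lower bounds we use $\mathcal S_n$ with $n$ of order $\sqrt L$. Antipodal pairs again force $\alpha\le1$. The edge found in Section 3.1 gives $D\ge\pi n/(2M^{1/p})$.

Every row has such an edge, so the sum of $d_p^p$ over the $48n^2$ edges is at least $2^{-p}$. Some edge then has $d_p\ge cn^{-2/p}$, which gives $D\ge cn^{1-2/p}$.

At $p=2$ we gain a logarithm, through a discrete form of the classical energy estimate for a planar vortex [15]. Take $n\ge2$ and a row in general position. Let $r(Q)$ be the distance between the centers of $Q$ and $Q_m$, and set

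$$g(Q)=\max\Big\{0,\log\frac n{1+r(Q)}\Big\}.$$

Then $g(Q_m)=\log n$ and $g(-Q_m)=0$. Let $Q_e^\pm$ be the two squares adjacent to an edge $e$. By (12) and summation by parts,

$$2\log n\le\Big|\sum_Qg(Q)\Gamma_m(Q)\Big|\le\sum_e|\Delta_m(e)|\,|g(Q_e^+)-g(Q_e^-)|.$$

Centers of adjacent squares are at most one apart, and at most $C(1+r)^2$ squares have $r(Q)\le r$. Consequently,

$$\sum_e|g(Q_e^+)-g(Q_e^-)|^2\le C\sum_{r(Q)\le n}(1+r(Q))^{-2}\le C\log n.$$

The Cauchy-Schwarz inequality gives $\sum_e|\Delta_m(e)|^2\ge c\log n$. Rows in general position are dense, so continuity extends this to every row whose phases are defined. Averaging over rows and edges produces an edge with $d_2\ge c\sqrt{\log n}/n$. Hence $D\ge c\sqrt{\log n}$.

For upper bounds, use screened rows with $\epsilon=1/2$, so that $\lambda=2C_0\sqrt L$ and $T=320$. On the event (11), at least a fraction $1/(4T)$ of the $X_m$ are at least $1/4$. Thus $d_p\ge c\,d_\angle$.

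Integrating the tail in (8) up to $\lambda$ bounds $E'X^j$ by $C$ for $j<2$, by $C\log\lambda$ for $j=2$, and by $C\lambda^{j-2}$ for $j>2$. We apply (9) to $Y=X^p$, with $b=\lambda^p$.

- For $p<2$, put $\gamma=\min\{p,2-p\}$. We can take $v/b\le C\lambda^{-\gamma}\log\lambda\le C'L^{-\gamma/4}$. The choice $s=eC'+16b/(\gamma M)$ gives failure probability at most $L^{-4}$. Otherwise, $d_p\le C(1+\sqrt L/M^{1/p})d_\angle$.
- For $p\ge2$, we can take $v/b\le C\lambda^{p-2}$. Suppose $M\ge L\log L$ and let $s=C'\lambda^{p-2}$, with $C'$ large. Then $ev/(sb)\le1/e$ and $Ms/b\ge4\log L$. Except with probability $L^{-4}$, we get $(d_p/d_\angle)^p\le E'X^p+C'\lambda^{p-2}$.

A union bound over pairs gives the following.

**Theorem 4.2.** *Fix $p>0$ and let $L$ be sufficiently large. Then*

$$D_p^*(L,M)=\begin{cases}
\Theta(1+\sqrt L/M^{1/p}), & p<2,\ M\ge C\log L,\\
\Theta(\sqrt{\log L}), & p=2,\ M\ge L\log L,\\
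\Theta(L^{1/2-1/p}), & p>2,\ M\ge L\log L.
\end{cases}$$

*The three lower bounds hold for every $M$.*

Thus the most literal analogue of the J-L lemma, which uses the Euclidean distance, fails however many phases are measured.

### 4.3 Larger Blocks

A phase is the direction of a projection onto $\mathbb R^2$. To see the role of this dimension, fix $k\ge2$ and take matrices $\mathbf G_m\in\mathbb R^{k\times N}$ that vanish at no signal. Compare signals using

$$\frac1M\sum_md_\angle(\mathbf G_m\mathbf x,\mathbf G_m\mathbf x'),\tag{13}$$

which is $d_E$ when $k=2$.

For the lower bound, use the $O(n^k)$ integer points on the boundary of $[-n,n]^{k+1}$. The kernel of $\mathbf G_1$ meets a unit cell of this boundary. Zero is then a convex combination of the images of the cell's vertices, so two of those images have a nonpositive inner product. The corresponding signals have $d_\angle\le\sqrt k/(\pi n)$, while (13) is at least $1/(2M)$. Since antipodal pairs force $\alpha\le1$, the distortion is at least $cn/M$.

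For the upper bound, take a standard real Gaussian block $\mathbf G$. Identity (2) holds with the same proof, using a random hyperplane in $\mathbb R^k$. Implication (5) holds with $|z(\cdot)|$ replaced by $\|\mathbf G\,\cdot\|$.

In the proof of (6), we now use $P(\|\mathbf G\mathbf w\|\le y)\le Cy^k$ and $EZ^k\le C(1+\log|U|)^{k/2}$. The bound becomes $Cs^k(1+\log|U|)^{k/2}$. Since

$$\big(1+\log(n_{\mathbf w}\nu(\mathbf w))\big)^{k/2}\le C\big(n_{\mathbf w}+\nu(\mathbf w)\big),$$

the same clusters give $P(X>t)\le Ct^{-k}$ and $P(\Lambda>t)\le CLt^{-k}$.

Screening at $\lambda=C_0L^{1/k}/\epsilon$, with $T=C/\epsilon$, yields (8) and (11) with different constants. The right side of (10) becomes $L^{-1/(2k)}$, so we take $s=\epsilon/2+8k\lambda/M$. The failure probabilities remain $L^{-4}$.

**Theorem 4.3.** *Fix $k\ge2$ and let $L$ be sufficiently large. For $M\ge C\log L$, the optimal worst-case distortion of (13) is $\Theta(1+L^{1/k}/M)$. For every fixed distortion $D>1$, the number of blocks needed in the worst case is $\Theta(L^{1/k})$.*

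## 5. DISCUSSION

For the distance $d_E$, passing from additive to multiplicative accuracy raises the worst-case number of measurements from $O(\log L)$ to $\Theta(\sqrt L)$. This is consistent with the experiments in [1]. For any one pair, the ratio $X$ has mean one and a tail bound independent of the angle, so its average is usually accurate. The obstruction concerns the few pairs that lie close to the kernel of a measurement.

Several questions remain. Corollary 3.4 is sharp in $L$, but we have not determined its dependence on the relative error $\epsilon$. The construction costs a factor $\epsilon^{-2}$, and the lower bound does not grow as $\epsilon\to0$. Theorem 3.5 leaves a factor $\log L$ in the term involving $2^{-B}$, and Theorem 4.2 does not determine the distortion for $p\ge2$ and $M<L\log L$.

Finally, our lower bounds concern norms and power means of phase differences. They do not cover arbitrary decoding procedures, such as the reconstruction algorithms of [9, 10], or measurements with an offset added before the phase is taken.

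## REFERENCES

[1] Boufounos, P. T., "Angle-preserving quantized phase embeddings," in *Proc. SPIE Wavelets and Sparsity XV* **8858** (2013). Also MERL TR2013-075.

[2] Johnson, W. and Lindenstrauss, J., "Extensions of Lipschitz mappings into a Hilbert space," *Contemporary Mathematics* **26**, 189–206 (1984).

[3] Goemans, M. X. and Williamson, D. P., "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM* **42**(6), 1115–1145 (1995).

[4] Jacques, L., Laska, J. N., Boufounos, P. T., and Baraniuk, R. G., "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Info. Theory* **59**(4), 2082–2102 (2013).

[5] Plan, Y. and Vershynin, R., "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.* **51**(2), 438–461 (2014).

[6] Oymak, S. and Recht, B., "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433 (2015).

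[7] Yi, X., Caramanis, C., and Price, E., "Binary embedding: Fundamental limits and fast algorithm," arXiv:1502.05746 (2015).

[8] Boufounos, P. T., "Sparse signal reconstruction from phase-only measurements," in *Proc. SampTA* (2013).

[9] Jacques, L. and Feuillen, T., "The importance of phase in complex compressive sensing," arXiv:2001.02529 (2020).

[10] Chen, J., Ng, M. K., and Scarlett, J., "Robust instance optimal phase-only compressed sensing," arXiv:2408.06275 (2024).

[11] Matoušek, J., "Bi-Lipschitz embeddings into low-dimensional Euclidean spaces," *Comment. Math. Univ. Carolinae* **31**(3), 589–600 (1990).

[12] Bădoiu, M., Dhamdhere, K., Gupta, A., Rabinovich, Y., Räcke, H., Ravi, R., and Sidiropoulos, A., "Approximation algorithms for low-distortion embeddings into low-dimensional spaces," in *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2005).

[13] Dubins, L. and Schwarz, G., "Equidiscontinuity of Borsuk-Ulam functions," *Pacific J. Math.* **95**(1), 51–59 (1981).

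[14] Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press (2013).

[15] Kosterlitz, J. M. and Thouless, D. J., "Ordering, metastability and phase transitions in two-dimensional systems," *J. Phys. C* **6**, 1181–1203 (1973).
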